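# Minimax Rates for Portfolio Selection under a Size Limit

Claude

*Autonomous unpublished manuscript*

### Abstract

An investor who may hold at most $s$ of $d$ stocks wants to match the variance of the best portfolio of $k\le s$ stocks. The data are $n$ independent normal return vectors with an arbitrary covariance matrix, and $d$ may far exceed $n$. Let $\Delta$ bound the fraction of the target variance that full diversification would remove, so that $\Delta=0$ corresponds to the linkage condition of Lan, Wang and Tsai (2012). We show that the minimax relative excess variance has order
$$\sqrt{\frac{\Delta\,(2k-s)_+\log(d/k)}{n}}+\frac{k\log(d/k)}{n}$$
when $k\log(d/k)/n$ is small, $d/k$ is large, and $d\ge k^{2+\gamma}$ for a fixed $\gamma>0$. The last condition is unnecessary if $s\le 1.99k$ or $s\ge 2k$. In the worst case, therefore, $1.99k$ stocks give no better rate than $k$ stocks. One rule, which uses exhaustive search and knows neither $k$ nor $\Delta$, attains the rate. The lower bound comes from a factor market whose hedging constraints form an error-correcting code over the real numbers. The same results hold for sparse regression with jointly normal data.

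KEY WORDS: Cardinality Constraint; Error-Correcting Code; Linkage Condition; Minimal Variance Portfolio; Minimax Rate; Oracle Inequality

## 1. INTRODUCTION

Since Markowitz (1952), the case for holding many stocks has rested on diversification, and the case against it on estimation error and cost. The minimal variance portfolio is a natural place to weigh the two, because it does not involve expected returns (Jagannathan and Ma, 2003). In practice the number of positions is often capped, whether by mandate (Bienstock, 1996) or by choice (Statman, 2004). One would like to know how much such a cap costs an investor who must also learn the covariance matrix.

Lan, Wang and Tsai (2012) treated portfolio size as a problem of model selection. They showed that a set of stocks contains the minimal variance portfolio exactly when it satisfies a *linkage condition*: in the regression of any other stock on that set, the coefficients add up to one. From this they derived a BIC that is consistent when the number of stocks is fixed. They named high-dimensional markets and model averaging as open directions, and cautioned that BIC may be unsuitable when no small true portfolio exists. These issues are connected. Once linkage fails, several different small portfolios can be nearly optimal. Averaging them protects against a wrong choice, but it uses up positions.

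Later work on sparse portfolios has relied mainly on penalization, gross-exposure constraints or screening; see Brodie et al. (2009), Fan, Zhang and Yu (2012), and Uematsu and Tanaka (2026). The closest optimality results come from regression. When a $k$-sparse model is correct, the minimax prediction rate is $k\log(d/k)/n$, provided this quantity is small (Raskutti, Wainwright and Yu, 2011; Verzelen, 2012). Dense aggregates attain this rate without a correct model (Rigollet and Tsybakov, 2011). Choosing one of $M$ given predictors costs $\sqrt{\log M/n}$ (Juditsky, Rigollet and Tsybakov, 2008), whereas combining two costs only $\log M/n$ (Audibert, 2007; Gaïffas and Lecué, 2011). It is thus to be expected that $2k$ stocks suffice to match the best $k$ at the fast rate. However, the lower bounds for selection confine the estimator to a given list. They do not apply to an investor who can change the weights and add a few stocks. To our knowledge, the minimax rate for a limit between $k$ and $2k$ has not been determined, for portfolios or for regression.

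This article determines that rate for independent normal returns. Suppose that $k\log(d/k)/n$ is small, $d/k$ is large, and $d\ge k^{2+\gamma}$; Theorem 2 needs somewhat less. Let $\Delta$ bound the failure of linkage. To come within a factor $1+\epsilon$ of the best $k$-stock variance while holding $s$ stocks, where $\epsilon\le 1$, the necessary and sufficient number of observations has order
$$\left\{\frac{k}{\epsilon}+\frac{\Delta\,(2k-s)_+}{\epsilon^2}\right\}\log\frac dk .\tag{1.1}$$
Every stock by which the limit falls short of $2k$ thus has the same price in data, and this price vanishes under exact linkage.

The main difficulty is the lower bound. It needs exponentially many good baskets of $k$ stocks, none of which can be improved by adding stocks within the limit. So many baskets are necessarily linearly dependent, and the investor may exploit any dependence, with real weights and short sales. We construct a market in which no such improvement is possible.

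Section 2 sets up the problem, introduces the selection rule, and states the two theorems. Section 3 explains which markets are hard and gives the result for regression. Section 4 concludes, and the Appendix contains the proofs.

## 2. SELECTION UNDER A SIZE LIMIT

### 2.1. Approximate Linkage

Let $X_1,\dots,X_n\in\mathbb R^d$ be independent $N(0,\Sigma)$ return vectors, where $\Sigma$ is any positive definite matrix. Write $V(a)=a^\top\Sigma a$. A *portfolio* is a vector $\omega$ with $\omega^\top\mathbf 1=1$, and its *size* is the number of its nonzero weights. Let $V_k$ be the smallest variance of a portfolio of size at most $k$. The minimal variance portfolio $\omega_0$ has variance $V_d$. Because $\Sigma\omega_0$ is proportional to $\mathbf 1$, every portfolio satisfies
$$V(\omega)=V_d+V(\omega-\omega_0).\tag{2.1}$$

We call $\Delta_k=1-V_d/V_k$ the *linkage defect*. To explain the name, let $S$ be a set of $k$ stocks that attains $V_k$, and regress the other stocks on those in $S$. Denote the coefficient matrix by $B$ and the residual covariance by $\Sigma_{S^c|S}$. Block inversion gives
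$$\Delta_k=V_d\,(\mathbf 1-B^\top\mathbf 1)^\top\Sigma_{S^c|S}^{-1}(\mathbf 1-B^\top\mathbf 1).$$
Hence $\Delta_k=0$ exactly when the linkage condition $B^\top\mathbf 1=\mathbf 1$ holds.

An *$s$-rule* is a possibly randomized map from the data to portfolios of size at most $s$. For $1\le k\le s\le d$ and $0\le\Delta\le1$, the *minimax excess* $\mathcal R(n,d,k,s,\Delta)$ is the infimum of the numbers $r$ for which some $s$-rule $\hat\omega$ satisfies
$$P\{V(\hat\omega)\le(1+r)V_k\}\ge0.9\quad\text{for every }\Sigma\text{ with }\Delta_k\le\Delta .$$
Taking $\Delta=1$ places no restriction on $\Sigma$. Throughout, we write
$$\lambda_k=\frac{k\log(ed/k)}{n},\qquad t=(2k-s)_+ .$$
The letter $C$ denotes an absolute constant that may change from line to line.

### 2.2. A Selection Rule

The rule uses the limit $s$ and two absolute constants, $A$ and $c_0$. Let $\hat\Sigma$ be the uncentered sample covariance of the first $\lfloor n/2\rfloor$ observations, and $\tilde\Sigma$ that of the rest. Their quadratic forms are $\hat V$ and $\tilde V$. For a set $S$ of stocks, let $\hat\omega_S$ minimize $\hat V$ over the portfolios supported on $S$.

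Only nonempty sets with $|S|\le s$ and $\lambda_{|S|}\le c_0$ are considered. They are divided into *tiers*. Tier 0 contains all such sets with $|S|\le s/2$. For each $l>s/2$, tier $l$ contains those with $|S|=l$. Steps 1–3 are carried out within each nonempty tier.

*Step 1 (ranking).* Let $\hat v$ be the smallest value of $\hat V(\hat\omega_S)$ in the tier, and put $\mathrm{pen}(S)=A\hat v\lambda_{|S|}$. Rank the sets in increasing order of
$$\mathrm{IC}(S)=\hat V(\hat\omega_S)+\mathrm{pen}(S).$$

*Step 2 (leaders).* Go down the ranking. Declare a set a *leader* if its union with each earlier leader has more than $s$ elements.

*Step 3 (partners).* For each leader $S$, minimize
$$\hat V(\omega')+\mathrm{pen}(S')-\tfrac13\hat V(\omega'-\hat\omega_S)\tag{2.2}$$
over the sets $S'$ in the tier with $|S\cup S'|\le s$ and the portfolios $\omega'$ supported on $S'$. The midpoint $(\hat\omega_S+\omega')/2$ is a *candidate*. Its size is at most $s$.

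*Step 4 (comparison).* List the candidates as $g_1,g_2,\dots$ in increasing order of tier, and put $\epsilon_j^2=72(6+3\log j)/n$. Start with $\omega=g_1$. For $j=2,3,\dots$, replace $\omega$ by $g_j$ if
$$\tilde V(\omega)-\tilde V(g_j)>2\epsilon_j\{\tilde V(\omega-g_j)\,\tilde V(\omega+g_j)\}^{1/2}.\tag{2.3}$$
The final value of $\omega$ is the selected portfolio $\hat\omega$.

Steps 2 and 3 average wherever the limit permits. What remains for Step 4 is a choice among leaders that cannot be held together. The next theorem, proved in Appendix A, bounds the resulting cost.

**Theorem 1.** *There are absolute constants $A,c_0,C>0$ with the following property. For any $n$, any $1\le s\le d$ and any $\Sigma$, with probability at least $0.9$,*
$$\frac{V(\hat\omega)}{V_k}\le1+C\left\{\sqrt{\frac{\Delta_k\,(2k-s)_+\log(ed/k)}{n}}+\lambda_k\right\}$$
*simultaneously for all $k\le s$ with $\lambda_k\le c_0$.*

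The theorem imposes no condition on the eigenvalues of $\Sigma$ or on the magnitude of the weights. Since it holds for all these $k$ at once, the investor need not choose a target size.

**Remark 1.** When $n>d$, the matrix determinant lemma reduces the BIC of Lan, Wang and Tsai (2012) to the logarithm of the in-sample minimal variance of $S$, plus $|S|\log n/n$, plus a term free of $S$. Step 1 is a criterion of the same type, with a penalty that grows with $d$ as in Chen and Chen (2008). Step 3 adapts the star algorithm of Audibert (2007) and the greedy step of Dai, Rigollet and Zhang (2012). Its analysis follows Liang, Rakhlin and Sridharan (2015). Step 4 applies the paired variance test of Pitman (1939) in the manner of Lepski (1990). The new ingredient is Step 2, which turns the size limit into a packing problem.

### 2.3. The Minimax Rate

We next show that no rule can do better, even one that knows $k$ and $\Delta$. The proof is in Appendices B and C.

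**Theorem 2.** *For each $\gamma>0$ there is a constant $C_\gamma$ such that the following holds whenever $1\le k\le s\le d$, $d\ge C_\gamma k$, $\lambda_k\le c_0$ and $0\le\Delta\le1$.*

*(a) If $s\ge2k$, or if $s<2k$ and $d/k\ge(k/t)^{1+\gamma}$, then*
$$\mathcal R(n,d,k,s,\Delta)\asymp\sqrt{\frac{\Delta\,(2k-s)_+\log(d/k)}{n}}+\frac{k\log(d/k)}{n}.$$

*(b) If $s<2k$ and $d/k\le k/(2t)$, the same formula holds with $(2k-s)_+$ replaced by $1$.*

*The implied constants depend only on $\gamma$. The lower bounds do not require $\lambda_k\le c_0$.*

Part (a) covers every limit $s$ when $d\ge k^{2+\gamma}$. It also covers every $s\le1.99k$ as soon as $d/k$ exceeds a constant. Solving for $n$ gives (1.1). Part (b) shows that a condition such as the one in (a) is needed: the exponent $1+\gamma$ cannot be replaced by a number below one.

Under (a), the rate $\lambda_k$ of an unconstrained investor is available if and only if
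$$\Delta\,(2k-s)_+=O(k\lambda_k).$$
If $\Delta=O(\lambda_k)$, linkage holds to within statistical error, and $k$ stocks are enough. If $\Delta/\lambda_k\to\infty$, the investor needs $2k-O(k\lambda_k/\Delta)$ stocks. In that case every rule holding at most $1.99k$ stocks has worst-case excess of order at least $\sqrt{\Delta\lambda_k}$. This includes BIC with such a cap.

**Remark 2.** For a fixed $\Delta>0$, the size required for the fast rate *increases* toward $2k$ as data accumulate. Estimation error is often cited as a reason to hold fewer stocks. Here it is the reason to hold more than an investor who knew $\Sigma$ would need. Rates that interpolate between correct and misspecified models appear in Rakhlin, Sridharan and Tsybakov (2017), without a size limit.

**Remark 3.** An unknown mean costs one observation, by an orthogonal transformation of the sample. Both theorems also hold if short sales are excluded from the rule and from the definitions of $V_k$ and $V_d$. In the upper bound, (2.1) becomes $V(\omega-\omega_0)\le V(\omega)-V_d$, which is all that is used. In the lower bound, the benchmark portfolios are equally weighted.

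## 3. EXAMPLES

### 3.1. A Well-Conditioned Market

Minimax lower bounds for sparse problems are usually proved with nearly orthogonal variables. Such markets cannot yield Theorem 2, because in them a modest surplus of positions already gives the fast rate. Trade-offs between support size and conditioning are familiar in sparse optimization (Shalev-Shwartz, Srebro and Zhang, 2010). The following statistical version is proved in Appendix D.

**Proposition 1.** *Let $k<s\le\min(2k,d)$ and $\lambda_k\le c_0$. Suppose that, for some $v>0$, we have $v\|a\|^2\le V(a)\le\kappa v\|a\|^2$ for all $a$ with $a^\top\mathbf 1=0$ and at most $3k$ nonzero entries. Let $\check\omega$ minimize $\hat V$ over the portfolios of size at most $s$. Then, with probability at least $0.9$,*
$$V(\check\omega)/V_k\le1+C\kappa\lambda_k\,k/(s-k).$$

Hence the slow rate at $s=1.5k$, for example, requires $\kappa$ to be unbounded, as it is when strong factors must be hedged.

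### 3.2. A Hedged Market

Divide the stocks into $d/k$ disjoint baskets of size $k$. Give each basket $k-1$ very volatile factors whose exposures cancel only when its stocks are held in equal amounts. A portfolio of moderate variance must then consist of whole baskets. An investor limited to $2k-1$ stocks can hold just one, and must guess which is best. This costs $\sqrt{\log(d/k)/n}$, and it is the mechanism behind part (b) of Theorem 2.

Part (a) needs $(d/k)^{ct}$ baskets, for a constant $c>0$. It is easy to find that many baskets with small pairwise overlaps, using an ordinary error-correcting code. But the hedged portfolios form an affine space, and the affine span of such baskets may contain many other portfolios of small size.

Appendix B controls the whole span. The stocks are divided into $k$ groups, each of which must receive total weight $1/k$. Every hedged portfolio has a *label* $u\in\mathbb R^N$, where $N\asymp t\log(d/k)$, and the diversifiable part of its variance is proportional to $\|u\|^2$. The baskets have labels in $\{-1,1\}^N$. A hedged portfolio of size $2k-t$ holds a single stock in at least $t$ groups. The construction makes this fact alone force every coordinate of $u$ to be an odd integer. Thus $\|u\|^2\ge N$, and the additional $k-t$ stocks provide no diversification.

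### 3.3. Sparse Regression

The budget constraint $\omega^\top\mathbf 1=1$ is not essential to the phenomenon.

**Corollary 1.** *Let the data be $n$ independent copies of a centered normal vector $(Y,Z)\in\mathbb R\times\mathbb R^d$ with an arbitrary positive definite covariance. Replace portfolios by coefficient vectors $b\in\mathbb R^d$, and variance by $E(Y-b^\top Z)^2$. Then Theorems 1 and 2 remain valid, with other constants and with the lower bounds asserted for $\lambda_k\le c_0$.*

Under the conditions of Theorem 2(a), this gives the optimal remainder in an oracle inequality with leading constant one, for estimators with $s$ nonzero coefficients that compete with the best $k$ variables.

## 4. CONCLUSIONS

The cost of a size limit is governed by two quantities: the shortfall of the limit from $2k$, and the failure of linkage. Their product multiplies the slow part of the minimax rate, and one rule adapts to both. Three questions remain. First, Theorem 2 leaves open the range $k/(2t)<d/k<(k/t)^{1+\gamma}$, which can occur only when $s$ is close to $2k$ and $d<k^{2+\gamma}$. Second, our constants are far from sharp, and we do not bound the factor variances used in the lower bound. The exact dependence on $\kappa$ between Proposition 1 and Theorem 2 is unknown. Third, the rule searches over all subsets, so it is a statistical benchmark rather than a practical algorithm for large $s$.

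## APPENDIX: TECHNICAL DETAILS

### Appendix A. The Proof of Theorem 1

Take $A=10^5$ and $c_0=10^{-6}$. We may assume $\lambda_1\le c_0$. Every set considered has fewer than $\lfloor n/2\rfloor$ elements, so all the minimizers in the rule exist almost surely.

Call $\hat\Sigma$ *$\epsilon$-accurate* on a subspace if $|a^\top(\hat\Sigma-\Sigma)b|\le\epsilon\{V(a)V(b)\}^{1/2}$ for all $a,b$ in it. Accuracy on a set of stocks refers to the vectors supported on that set.

**Lemma 1.** *Let $x\ge0$ and suppose that $\epsilon=6\{(p+x)/m\}^{1/2}\le1$. A sample covariance based on $m$ observations is $\epsilon$-accurate on a given subspace of dimension at most $p$ with probability at least $1-2e^{-x}$.*

*Proof.* With that probability, all singular values of an $m\times p$ standard normal matrix lie within $\sqrt p+\sqrt{2x}$ of $\sqrt m$ (Davidson and Szarek, 2001, Theorem II.13). The eigenvalues of the whitened sample covariance are then within $2\eta+\eta^2\le\epsilon$ of one, where $\eta=\{3(p+x)/m\}^{1/2}$. $\square$

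**Lemma 2.** *Let $0<\beta\le1$ and $\epsilon\le\beta/(2+2\beta)$, and let $\hat\Sigma$ be $\epsilon$-accurate on the span of $g$ and $\omega^*$. If $\hat V(g)\le\hat V(\omega^*)-\beta\hat V(g-\omega^*)+\pi$ for a real number $\pi$, then $V(g)\le(1+2\epsilon^2/\beta)V(\omega^*)+\pi$.*

*Proof.* Put $a=g-\omega^*$. Then
$$\begin{aligned}V(g)-V(\omega^*)&\le\hat V(g)-\hat V(\omega^*)+2\epsilon\{V(a)V(\omega^*)\}^{1/2}+\epsilon V(a)\\&\le\pi+2\epsilon\{V(a)V(\omega^*)\}^{1/2}-\beta V(a)/2 .\end{aligned}$$
Maximize the last expression over $V(a)$. $\square$

Apply Lemma 1 to every set of $p$ stocks with $756\lambda_p\le1$, taking $x=p\log(ed/p)+p+4$ and using $\lfloor n/2\rfloor\ge n/3$. With probability at least $0.97$, $\hat\Sigma$ is $(756\lambda_p)^{1/2}$-accurate on all these sets, for all such $p$. On the union of any three sets $S,S',S^*$ considered by the rule, it is then $\epsilon$-accurate with
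$$\epsilon^2=756\,(\lambda_{|S|}+\lambda_{|S'|}+\lambda_{|S^*|})\le1/400.\tag{A.1}$$
We work on this event. Fix $k\le s$ with $\lambda_k\le c_0$.

STEP 1. *The tier containing the sets of size $k$ has a candidate $g$ with*
$$V(g)\le(1+C\lambda_k)V_k.\tag{A.2}$$

Let $S^*$ be any set in this tier and $\omega^*$ any portfolio on it. Either $S^*$ is a leader, or its union with some earlier leader has at most $s$ elements. In both cases there is a leader $S$ with $|S\cup S^*|\le s$ and
$$\hat V(\hat\omega_S)+\mathrm{pen}(S)\le\hat V(\omega^*)+\mathrm{pen}(S^*).$$
Let $(S',\omega')$ be its partner and $g$ its candidate. Put $D=\hat V(\omega'-\hat\omega_S)$ and $D^*=\hat V(\omega^*-\hat\omega_S)$. Since $(S^*,\omega^*)$ is feasible in (2.2),
$$\hat V(\omega')+\mathrm{pen}(S')\le\hat V(\omega^*)+\mathrm{pen}(S^*)+(D-D^*)/3 .$$
Average the two displays, and use $\hat V(g)=\{\hat V(\hat\omega_S)+\hat V(\omega')\}/2-D/4$. With $\pi=\mathrm{pen}(S^*)-\{\mathrm{pen}(S)+\mathrm{pen}(S')\}/2$, we obtain
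$$\hat V(g)\le\hat V(\omega^*)+\pi-\frac D{12}-\frac{D^*}6\le\hat V(\omega^*)+\pi-\frac19\hat V(g-\omega^*).\tag{A.3}$$
The last step holds because $\hat V(g-\omega^*)\le(\sqrt D/2+\sqrt{D^*})^2\le9(D/12+D^*/6)$.

Suppose first that $V_k>3\hat v$. Apply (A.3) to the set and portfolio that attain $\hat v$. Then $\hat V(g)\le(1+Ac_0)\hat v$, and (A.1) gives $V(g)\le3\hat v<V_k$.

Suppose instead that $V_k\le3\hat v$. Take $|S^*|=k$ and $V(\omega^*)=V_k$. Lemma 2 with $\beta=1/9$ gives
$$V(g)\le V_k+18\cdot756\,(\lambda_{|S|}+\lambda_{|S'|}+\lambda_k)V_k+\pi .$$
Since $3\cdot18\cdot756\le A/2$, the negative part of $\pi$ absorbs the terms in $\lambda_{|S|}$ and $\lambda_{|S'|}$. Moreover, $\hat v\le\hat V(\omega^*)\le2V_k$. This proves (A.2).

STEP 2. *The position of this candidate in the list.* Tier 0 has only one leader, so $g=g_1$ if $k\le s/2$.

In tier $l$, two leaders share fewer than $2l-s$ stocks. Each set of $2l-s$ stocks therefore lies in at most one leader, and the number of leaders is at most
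$$\binom d{2l-s}\Big/\binom l{2l-s}\le(ed/l)^{2l-s}.$$
If $k>s/2$, there are at most $t$ tiers $l$ with $s/2<l\le k$, and each has $l>k/2$. Thus $g=g_j$ with $j\le1+t(2ed/k)^t\le(4ed/k)^t$. Consequently,
$$\epsilon_j^2\le1080\,t\log(ed/k)/n\le1080\lambda_k.\tag{A.4}$$
The same count shows that $\epsilon_j\le1/20$ for every $j\ge2$ in the list.

STEP 3. *The comparison.* The candidates are independent of $\tilde\Sigma$. Apply Lemma 1 with $p=2$ and $x=3\log j+4$. With conditional probability at least $0.97$, $\tilde\Sigma$ is $\epsilon_j$-accurate on the span of $g_i$ and $g_j$ for all $i<j$. We work on this event as well.

Let $\omega$ be the current portfolio when $g_j$ is examined. Put $a=\omega-g_j$, $b=\omega+g_j$ and $\Gamma=V(\omega)-V(g_j)=a^\top\Sigma b$. If (2.3) holds, then
$$\Gamma>\epsilon_j\{2(1-\epsilon_j)-1\}\{V(a)V(b)\}^{1/2}\ge0 .$$
So the variance of the current portfolio never increases.

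If (2.3) fails, then $\Gamma\le4\epsilon_j\{V(a)V(b)\}^{1/2}$. Suppose that $\Gamma>0$, and write $v_j=V(g_j)$. By the parallelogram law and (2.1),
$$V(b)\le4v_j+2\Gamma,\qquad V(a)\le4(v_j-V_d)+2\Gamma .$$
Since $\epsilon_j\le1/20$, we first get $\Gamma\le4v_j/3$, and hence $V(b)\le7v_j$. It follows that $\Gamma^2\le112\epsilon_j^2v_j\{4(v_j-V_d)+2\Gamma\}$. Solving for $\Gamma$, we conclude that in all cases
$$V(\hat\omega)\le v_j+22\epsilon_j\{v_j(v_j-V_d)\}^{1/2}+224\epsilon_j^2v_j .\tag{A.5}$$
For $j=1$ we have simply $V(\hat\omega)\le v_1$.

For the candidate of Step 1, $v_j\le(1+C\lambda_k)V_k$ and $v_j-V_d\le(\Delta_k+C\lambda_k)V_k$. Substituting these bounds and (A.4) into (A.5) gives the stated inequality. Neither event depends on $k$, and the proof is complete.

### Appendix B. Rigid Codes over the Real Numbers

Fix an integer $N$. A *scheme* of length $J$ over a finite alphabet consists of a finite-dimensional real affine space $\mathcal A$, an affine *label* $u:\mathcal A\to\mathbb R^N$, and $J$ affine *sites* $\mu_1,\dots,\mu_J$. Each site maps $\mathcal A$ into the signed measures of total mass one on the alphabet. A site is *pure* at a point if its value there is a point mass. For a real number $r$, the scheme is *$r$-rigid* if it has the following two properties.

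- **(R1)** There is a set $\mathcal C\subset\{-1,1\}^N$ with $|\mathcal C|\ge2^{N/2}$, each member of which is the label of a point where all sites are pure.
- **(R2)** At any point where at least $r$ sites are pure, all coordinates of the label are odd integers.

**Lemma 3.** *For each $\gamma>0$ there are $C_\gamma,c_\gamma>0$ with the following property. If $1\le t\le k$ and $d/k\ge\max\{C_\gamma,(k/t)^{1+\gamma}\}$, then there is a $t$-rigid scheme of length $k$ with at most $d/k$ letters and*
$$\max\{35,\ c_\gamma t\log(d/k)\}\le N\le t\log(d/k).$$

The proof uses three ideas from coding theory: parity checks on an expander (Sipser and Spielman, 1996), distance amplification by bundling (Alon et al., 1992), and consistency of marginals (Feldman, Wainwright and Karger, 2005). We must check that they work for arbitrary signed measures.

*Proof.* STEP 1 (parity checks). *For $N\ge32$ and $\delta=10^{-6}$, there is a $(1-\delta)N$-rigid scheme of length $N$ with two letters.*

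Put $R=\lceil N/32\rceil\le N/16$. Each of $N$ columns picks four of $R$ rows, independently and uniformly with replacement. Let $H_{cj}$ be the number of times that column $j$ picks row $c$.

Call a nonempty set of $i$ columns *bad* if no row receives exactly one of its $4i$ picks. The picks of a bad set fall in at most $2i$ rows. Hence the probability that some set with $i\le\delta N$ is bad is at most
$$\sum_{1\le i\le\delta N}\binom Ni\binom R{2i}\Big(\frac{2i}R\Big)^{4i}\le\sum_{i\ge1}\Big(\frac{4e^3\delta N^2}{R^2}\Big)^i<1 .$$
Fix a matrix $H$ with no such set.

Its row sums $w_c$ add up to $4N$. As $z$ ranges over $\{-1,1\}^N$, the number of values of $Hz$ is therefore at most
$$\prod_c(w_c+1)\le(1+4N/R)^R\le129^{N/16}\le2^{N/2}.$$
So some value $Hz^0$ is taken at least $2^{N/2}$ times. Let $\mathcal A=\{u\in\mathbb R^N:Hu=Hz^0\}$, with label $u$ and sites $\mu_j=\big((1+u_j)/2,(1-u_j)/2\big)$. Then (R1) holds.

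For (R2), let $E$ index the coordinates of $u$ that are not odd integers, so that $|E|\le\delta N$. If $E$ is nonempty, some row $c$ receives exactly one pick from $E$, say from column $j$. Then
$$u_j-z^0_j=-\sum_{l\notin E}H_{cl}(u_l-z_l^0)$$
is an even integer. This contradicts $j\in E$.

STEP 2 (bundling). *Suppose that there is a $pJ$-rigid scheme of length $J$ with $Q$ letters. Let $h$ and $r\le J'$ be positive integers such that*
$$2^J\binom{J'}{r}p^{hr}<1.\tag{B.1}$$
*Then there is an $r$-rigid scheme of length $J'$ with $Q^h$ letters.*

Let each new site $i$ read $h$ old sites $\phi(i,1),\dots,\phi(i,h)$, chosen independently and uniformly. The left side of (B.1) bounds the probability that some $r$ new sites together read fewer than $pJ$ distinct old sites. Fix a choice for which this does not happen.

The new space consists of the tuples $(a,\nu_1,\dots,\nu_{J'})$, where $a\in\mathcal A$ and $\nu_i$ is a signed measure on $h$-letter words whose $l$th marginal is $\mu_{\phi(i,l)}(a)$. The new sites are the $\nu_i$, and the label remains $u(a)$. Products of point masses give (R1). If $\nu_i$ is pure, so are its marginals, and this gives (R2).

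STEP 3 (hashing). *A $pJ$-rigid scheme of length $J$ with $Q_0$ letters yields a $(p+3/Q)J'$-rigid scheme of length $J'=JQ^{Q_0}$ with $Q$ letters.*

Keep $\mathcal A$ and $u$. The new sites are the images of each old site under every map from the old alphabet to the new one. Property (R1) is preserved. For (R2), it suffices to show that a non-pure $\mu$ has a pure image under a uniformly random map with probability at most $3/Q$.

Choose two letters $x,y$ to which $\mu$ gives nonzero mass, and fix the images of all other letters. Given also the image of $x$, let $\nu$ be the image of $\mu$ with the mass at $y$ removed. At most one of the $Q$ images of $x$ gives $\nu=0$. If $\nu\ne0$, the full image can be pure only if $\nu$ has at most two atoms and $y$ is sent to one of them. Hence at most $Q+2Q$ of the $Q^2$ choices give a pure image.

STEP 4 (assembly). Fix $Q$ so large that $\eta=\log4/\log Q$ satisfies $1-3\eta\ge1/(1+\gamma)$.

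Bundle the scheme of Step 1 with $J'=QN$, $r=N$ and $h=h_0=\lceil(Q+1)/\delta\rceil$. The left side of (B.1) is at most $(2/e)^{(Q+1)N}<1$. Then hash to $Q$ letters. The result has length $MN$, where $M=Q^{1+2^{h_0}}$ depends only on $\gamma$. It is $pMN$-rigid with $p=4/Q=Q^{-(1-\eta)}$.

Now put $y=\log(d/k)$ and choose $N=\lfloor\eta ty/M\rfloor$. Bundle once more, with $J'=k$, $r=t$ and $h=\lfloor y/\log Q\rfloor$. By hypothesis, $\log(k/t)\le(1-3\eta)y$. The logarithm of the left side of (B.1) is therefore at most
$$MN\log2+t\{1+(1-3\eta)y\}-t\{(1-\eta)y-\log Q\}\le MN\log2-\eta ty<0,$$
provided that $y\ge(1+\log Q)/\eta$. The final alphabet has $Q^h\le d/k$ letters. The bounds on $N$ hold when $C_\gamma$ is large. $\square$

### Appendix C. The Proof of Theorem 2

UPPER BOUNDS. In case (a), use Theorem 1. In case (b), run the rule on tier $k$ alone. Suppose that it has $K$ leaders, and that stock $i$ lies in $n_i$ of them. As in Johnson (1962),
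$$(Kk)^2/d\le\sum_in_i^2\le Kk+K^2(t-1).$$
Since $t\le k^2/(2d)$, this gives $K\le2d/k$. Hence (A.4) improves to $\epsilon_j^2\le C\log(ed/k)/n$, and (A.5) gives the claim.

LOWER BOUNDS. We use Fano's inequality in the following form. Let $z$ be uniform on a finite set, and suppose that each data law $P_z$ has Kullback–Leibler divergence at most $I$ from one reference law. If a data-dependent subset $\mathcal G$ always contains at most a fraction $p$ of the parameter values, then
$$P(z\in\mathcal G)\le\frac{I+\log2}{\log(1/p)}.\tag{C.1}$$
This is the data processing inequality applied to the event $\{z\in\mathcal G\}$. Fix any $s$-rule $\hat\omega$. Below, $\xi_0$, $\xi$, $\xi'$ and $\zeta$ are independent and standard normal, of dimensions $1$, $d$, $d$ and $N$.

STEP 1. *The term $\lambda_k$.* This step is standard. Form $k$ disjoint groups of $q=\lfloor d/k\rfloor$ stocks. Let $S$ contain one uniformly chosen stock from each group, and let $e_S$ be its indicator vector divided by $\sqrt k$. With $\theta^2=k\log q/(16n)$, put
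$$X=(\xi_0-\theta e_S^\top\xi)\mathbf 1+\theta\sqrt k\,\xi .$$
The covariance is positive definite, and $V(\omega)=1+\theta^2\|\sqrt k\,\omega-e_S\|^2$ for every portfolio. Thus $V_k=V_d=1$ and $\Delta_k=0$.

Each observation is a fixed function of $(\xi_0-\theta e_S^\top\xi,\ \xi)$. This pair has divergence $\theta^2/2$ from the standard normal law, so we may take $I=n\theta^2/2$. Let $\mathcal G=\{S:\|\sqrt k\,\hat\omega-e_S\|\le1/2\}$. Any two members of $\mathcal G$ share at least $k/2$ stocks, so we may take $p=q^{-k/4}\ge2^kq^{-k/2}$.

For large $q$, (C.1) gives $P(S\in\mathcal G)\le1/2$. Hence, for some $S$, the excess is at least $\theta^2/4\ge\lambda_k/128$ with probability at least $1/2$. This settles the case $s\ge2k$.

STEP 2. *From a scheme to hedged portfolios.* Let $s=2k-t<2k$. In case (a), take the scheme of Lemma 3. In case (b), let $N=\lfloor\log_2(d/k)\rfloor$, and let $\mathcal A$ consist of the signed measures of mass one on $\{-1,1\}^N$. Take all $k$ sites equal to the measure itself, and let the label be its mean. This scheme is $1$-rigid, and hence $t$-rigid. In both cases, $35\le N\le2n\lambda_k$.

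Assign a distinct stock to each pair consisting of a site and a letter. For $a\in\mathcal A$, let $\omega(a)$ put the weights $\mu_i(a)/k$ on the stocks of site $i$, and zero on any unassigned stocks. The set $\mathcal H=\{\omega(a):a\in\mathcal A\}$ is an affine space of portfolios.

The portfolio determines the label. Indeed, suppose that $\omega(a)=\omega(a')$, and let $a_0$ be a point where all sites are pure. All sites stay pure along the line $a_0+x(a-a')$, $x\in\mathbb R$. By (R2), the label is integer-valued along this line, so it is constant. Hence $u(a)=u(a')$.

Since $\mathcal H$ lies in the hyperplane $\omega^\top\mathbf 1=1$, there is a matrix $L$ with $L\omega(a)=u(a)/\sqrt N$ for all $a$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the linear span of $\mathcal H$. A portfolio $\omega$ belongs to $\mathcal H$ exactly when $\Pi\omega=0$.

A pure site uses one stock, and any other site uses at least two. A portfolio in $\mathcal H$ of size at most $2k-t$ thus has at least $t$ pure sites. By (R2),
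$$\|L\omega\|\ge1\quad\text{for every }\omega\in\mathcal H\text{ of size at most }s.\tag{C.2}$$

STEP 3. *The market.* Put $\theta^2=N/(100n)$ and $\tau=\sqrt\Delta/2$. If $\theta>\tau$, then $\sqrt{\Delta N/n}\le N/(5n)\le\lambda_k$, and Step 1 already gives the required bound. So assume that $\theta\le\tau$, and put
$$\rho=\tau\theta/20,\qquad\eta=\theta/(40\tau).$$

The portfolios of size at most $s$ with $\rho\|\omega\|^2\le1$ and $\|L\omega\|\le1-\eta$ form a compact set. By (C.2), this set is disjoint from $\mathcal H$. We can therefore choose $\Lambda>0$ such that $\Lambda\|\Pi\omega\|^2>1$ throughout it.

For $z\in\mathcal C$, put $e_z=z/\sqrt N$ and
$$X=(\xi_0-\theta e_z^\top\zeta)\mathbf 1+\tau L^\top\zeta+\sqrt\Lambda\,\Pi\xi+\sqrt\rho\,\xi' .$$
The covariance is positive definite, and every portfolio has variance
$$V(\omega)=1+\|\tau L\omega-\theta e_z\|^2+\Lambda\|\Pi\omega\|^2+\rho\|\omega\|^2 .\tag{C.3}$$
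By (R1), $\mathcal H$ contains an equally weighted portfolio of $k$ stocks with $L\omega=e_z$. Hence
$$1\le V_d\le V_k\le1+(\tau-\theta)^2+0.05\,\tau\theta\le2 .\tag{C.4}$$
In particular, $\Delta_k\le V_k-1\le2\tau^2\le\Delta$.

STEP 4. *The excess variance.* Let $z$ be uniform on $\mathcal C$. As in Step 1, we may take $I=n\theta^2/2=N/200$. Put
$$\mathcal G=\{z\in\mathcal C:\ e_z^\top L\hat\omega>0.9\,\|L\hat\omega\|\}.$$
By Hoeffding's inequality, $|\mathcal G|\le2^Ne^{-0.405N}$. Thus $|\mathcal G|/|\mathcal C|\le e^{-N/20}$. Since $N\ge35$, (C.1) gives $P(z\in\mathcal G)\le1/2$.

We claim that, when $z\notin\mathcal G$,
$$V(\hat\omega)\ge1+(\tau-\theta)^2+0.15\,\tau\theta .\tag{C.5}$$
This is clear if $V(\hat\omega)>2$. Otherwise, (C.3) and the choice of $\Lambda$ imply that $x=\|L\hat\omega\|>1-\eta$. Also,
$$V(\hat\omega)-1\ge f(x),\qquad\text{where } f(x)=\tau^2x^2-1.8\,\tau\theta x+\theta^2 .$$
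The function $f$ increases on $[0.9,\infty)$, and $f'\le2\tau^2$ on $[0,1]$. Therefore,
$$f(x)\ge f(1-\eta)\ge f(1)-2\eta\tau^2=(\tau-\theta)^2+0.15\,\tau\theta,$$
which proves (C.5).

By (C.4) and (C.5), for some $z\in\mathcal C$ we have, with probability at least $1/2$,
$$\frac{V(\hat\omega)}{V_k}-1\ge0.05\,\tau\theta=\frac1{400}\sqrt{\frac{\Delta N}n}.$$
Here $N\asymp t\log(d/k)$ in case (a), and $N\asymp\log(d/k)$ in case (b). Taking the larger of this bound and that of Step 1 completes the proof.

### Appendix D. The Proofs of Proposition 1 and Corollary 1

PROPOSITION 1. Let $\omega^*$ attain $V_k$ on a set $S^*$ of size $k$, and put $a=\check\omega-\omega^*$. On the first event of Appendix A, $\hat\Sigma$ is $\epsilon$-accurate on the union of $S^*$ and the support of $\check\omega$, with $\epsilon^2=3\cdot756\lambda_k\le1/400$.

Split the stocks of $\check\omega$ outside $S^*$ into sets $T_1,\dots,T_r$ of size at most $s-k$. This can be done with $r+1\le4k/(s-k)$. For $l\ge1$, let $a_l$ agree with $a$ on $T_l$, be constant on $S^*$, vanish elsewhere, and sum to zero. Then $a_0=a-\sum_{l\ge1}a_l$ is the restriction of $a$ to $S^*$, centered on that set. It follows that $\sum_{l\ge0}\|a_l\|^2\le2\|a\|^2$, and hence $\sum_{l\ge0}\hat V(a_l)\le3\kappa\hat V(a)$.

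Since $\hat V(\check\omega)\le\hat V(\omega^*)$, we have $2a^\top\hat\Sigma\omega^*\le-\hat V(a)$. Consequently,
$$\sum_{l=0}^r\big\{\hat V\big(\omega^*+a_l/(6\kappa)\big)-\hat V(\omega^*)\big\}\le-\frac{\hat V(a)}{12\kappa}.$$
Each portfolio in this sum has size at most $s$. Thus $\hat V(\check\omega)\le\hat V(\omega^*)-\beta\hat V(a)$, with $\beta=(s-k)/(48\kappa k)$. If $\epsilon\le\beta/4$, apply Lemma 2. Otherwise,
$$V(\check\omega)/V_k\le(1+\epsilon)/(1-\epsilon)\le1+12\epsilon^2/\beta .$$
In both cases the stated bound follows.

COROLLARY 1. For the upper bounds, use the vectors $(1,-b)$ in place of portfolios. The identity (2.1) still holds. Each subspace in Lemma 1 gains one dimension, which affects only the constants.

For the lower bounds, take either market of Appendix C. Let $Y\sim N(0,4)$ be independent of $X$, and put $Z=Y\mathbf 1-X$. If $x=b^\top\mathbf 1\ne0$, then
$$E(Y-b^\top Z)^2=4(1-x)^2+x^2V(b/x)\ge\psi\{V(b/x)\},\qquad\psi(v)=\frac{4v}{4+v}.$$
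Equality holds for the best multiple of each portfolio. If $x=0$, the risk is at least $4$, which exceeds every value of $\psi$. The two regression benchmarks are therefore $\psi(V_k)$ and $\psi(V_d)$. Their linkage defect is at most $\Delta_k$, because $\psi(v)/v$ decreases.

Any regression rule $\hat b$ defines a randomized $s$-rule $\hat b/(\hat b^\top\mathbf 1)$, taken to be a fixed stock when the denominator vanishes. By Appendix C, in one of the markets this rule has excess at least $r$ with probability at least $1/2$, where $r\le1$ has the order stated in Theorem 2. Since $V_k\le2$,
$$\frac{\psi\{(1+r)V_k\}}{\psi(V_k)}=1+\frac{4r}{4+(1+r)V_k}\ge1+\frac r2 .$$
This completes the proof.

## REFERENCES

Alon, N., Bruck, J., Naor, J., Naor, M., and Roth, R. M. (1992), "Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs," *IEEE Transactions on Information Theory*, 38, 509–516.

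Audibert, J.-Y. (2007), "Progressive mixture rules are deviation suboptimal," *Advances in Neural Information Processing Systems*, 20.

Bienstock, D. (1996), "Computational study of a family of mixed-integer quadratic programming problems," *Mathematical Programming*, 74, 121–140.

Brodie, J., Daubechies, I., De Mol, C., Giannone, D., and Loris, I. (2009), "Sparse and stable Markowitz portfolios," *Proceedings of the National Academy of Sciences*, 106, 12267–12272.

Chen, J., and Chen, Z. (2008), "Extended Bayesian information criteria for model selection with large model spaces," *Biometrika*, 95, 759–771.

Dai, D., Rigollet, P., and Zhang, T. (2012), "Deviation optimal learning using greedy Q-aggregation," *The Annals of Statistics*, 40, 1878–1905.

Davidson, K. R., and Szarek, S. J. (2001), "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366, Amsterdam: North-Holland.

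Fan, J., Zhang, J., and Yu, K. (2012), "Vast portfolio selection with gross-exposure constraints," *Journal of the American Statistical Association*, 107, 592–606.

Feldman, J., Wainwright, M. J., and Karger, D. R. (2005), "Using linear programming to decode binary linear codes," *IEEE Transactions on Information Theory*, 51, 954–972.

Gaïffas, S., and Lecué, G. (2011), "Hyper-sparse optimal aggregation," *Journal of Machine Learning Research*, 12, 1813–1833.

Jagannathan, R., and Ma, T. (2003), "Risk reduction in large portfolios: why imposing the wrong constraints helps," *Journal of Finance*, 58, 1651–1683.

Johnson, S. M. (1962), "A new upper bound for error-correcting codes," *IRE Transactions on Information Theory*, 8, 203–207.

Juditsky, A., Rigollet, P., and Tsybakov, A. B. (2008), "Learning by mirror averaging," *The Annals of Statistics*, 36, 2183–2206.

Lan, W., Wang, H., and Tsai, C.-L. (2012), "A Bayesian information criterion for portfolio selection," *Computational Statistics & Data Analysis*, 56, 88–99.

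Lepski, O. V. (1990), "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, 35, 454–466.

Liang, T., Rakhlin, A., and Sridharan, K. (2015), "Learning with square loss: localization through offset Rademacher complexity," *Proceedings of the 28th Conference on Learning Theory*.

Markowitz, H. M. (1952), "Portfolio selection," *Journal of Finance*, 7, 77–91.

Pitman, E. J. G. (1939), "A note on normal correlation," *Biometrika*, 31, 9–12.

Rakhlin, A., Sridharan, K., and Tsybakov, A. B. (2017), "Empirical entropy, minimax regret and minimax risk," *Bernoulli*, 23, 789–824.

Raskutti, G., Wainwright, M. J., and Yu, B. (2011), "Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls," *IEEE Transactions on Information Theory*, 57, 6976–6994.

Rigollet, P., and Tsybakov, A. B. (2011), "Exponential screening and optimal rates of sparse estimation," *The Annals of Statistics*, 39, 731–771.

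Shalev-Shwartz, S., Srebro, N., and Zhang, T. (2010), "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM Journal on Optimization*, 20, 2807–2832.

Sipser, M., and Spielman, D. A. (1996), "Expander codes," *IEEE Transactions on Information Theory*, 42, 1710–1722.

Statman, M. (2004), "The diversification puzzle," *Financial Analysts Journal*, 60, 44–53.

Uematsu, Y., and Tanaka, S. (2026), "Post-screening portfolio selection," arXiv:2604.17593.

Verzelen, N. (2012), "Minimax risks for sparse regressions: ultra-high dimensional phenomenons," *Electronic Journal of Statistics*, 6, 38–90.
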